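# A Square-Root Law for Estimating Coordinate Covariation in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate covariation matrix $\Gamma$ of a classification problem collects the inner products of the partial derivatives of the log-odds. It is usually estimated by first learning the gradient. We show that far fewer labels suffice. Suppose that the input distribution is known and satisfies a logarithmic Sobolev inequality. Suppose also that the log-odds lies in a ball of a reproducing kernel Hilbert space and has bounded Sobolev norm of some order greater than one. Let $N$ be the effective dimension of this class. For every kernel, the gradient can be learned consistently from $m$ labels if and only if $m\gg N$, and the same holds for a Bayes optimal classifier. In contrast, the family of functionals $\mathrm{Tr}(A\Gamma)$ with $\|A\|_{op}\le1$, which includes the entries of $\Gamma$, can be estimated consistently if and only if $m\gg\sqrt N$. The same holds for the Bayes error. For polynomial log-odds of degree $k\ge2$ with bounded $L^2$ norm, and $n$ Gaussian inputs with unknown mean and covariance, the whole standardized matrix can be estimated in Frobenius norm from order $n^{k/2}$ samples. This is optimal, while learning requires order $n^k$. The results concern fixed accuracy, and the constants are dimension free but very large.

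**Keywords:** gradient outer product, variable selection, reproducing kernel Hilbert space, hypercontractivity, classification

## 1. Introduction

In many scientific applications of classification there are few labeled samples and many variables, and the main question is which variables matter and which act together. Mukherjee and Wu (2006) proposed to read this from the inner products of the partial derivatives of the log-odds. They learn the log-odds and its gradient in a reproducing kernel Hilbert space (RKHS) and then form the inner products. In their discussion they recall Vapnik's advice against solving a more general problem as an intermediate step, and apply it to classification. It applies to covariation as well. Must one learn the gradient in order to learn how its coordinates covary?

Later work replaced the ambient dimension in the rates by an intrinsic one (Mukherjee et al., 2010) and gave other plug-in estimators (Trivedi et al., 2014). For responses that depend on a few linear combinations of the inputs, Yuan et al. (2023), Damian et al. (2025) and Zhu et al. (2026) recover the span of these combinations. The last of these works does so before accurate prediction is achieved. These results do not give the sample size needed for the covariation of a function that may depend on all its variables.

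The closest precedents concern scalar functionals. A quadratic functional of a regression function in a known $N$-dimensional space can be estimated from order $\sqrt N$ samples when the design is known. The method goes back to Bickel and Ritov (1988); see Dicker (2014) and Verzelen and Gassiat (2018). Kong and Valiant (2018) showed that order $\sqrt n$ samples determine the Bayes error of a *linear* logistic model with isotropic Gaussian inputs. In that model the law of the log-odds is described by one number. Lee et al. (2023) treat a nonquadratic functional of linear mean functions with sub-Gaussian features. We prove a square-root law, with matching lower bounds, for the logistic model with an arbitrary kernel, under a smoothness bound and a logarithmic Sobolev inequality for a known input distribution.

### 1.1 Review on Gradient Learning for Classification

Let $\rho$ be a distribution on $\mathbb R^n\times\{1,-1\}$ whose marginal $\rho_X$ has a smooth positive density. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2_{\rho_X}$, and $\|\cdot\|_p$ for the $L^p_{\rho_X}$ norm. The classification function for the logistic loss $\phi$ is the log-odds $f_\phi$. It satisfies
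$$\mathbb E[y\mid x]=\sigma(f_\phi(x)),\qquad \sigma(t)=\tanh(t/2),\qquad 0<\sigma'\le\tfrac12. \tag{1}$$
The covariation matrix and the Bayes error are
$$\Gamma=\int\nabla f_\phi\,\nabla f_\phi^T\,d\rho_X,\qquad \mathrm{err}^*=\int\frac{d\rho_X}{1+e^{|f_\phi|}}.$$
The entry $\Gamma_{jj}$ measures the salience of the variable $x^j$, and $\Gamma_{j\ell}$ measures the covariation of $x^j$ and $x^\ell$. Both have the form $\mathrm{Tr}(A\Gamma)$ with $\|A\|_{op}\le1$. So does the total salience of any set of variables, however large. We use the $L^2$ inner product throughout, whereas the empirical matrix of Mukherjee and Wu uses the RKHS inner product.

### 1.2 Learning Covariation without Learning the Gradient

Except in Section 4, we assume that $\rho_X$ is known. This is the limit of the semi-supervised setting in which unlabeled data are free. We also assume the logarithmic Sobolev inequality
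$$\int g^2\log\frac{g^2}{\|g\|^2}\,d\rho_X\le2\|\nabla g\|^2 . \tag{2}$$
The constant $2$ fixes the unit of length. The inequality holds in every dimension for the standard Gaussian, and for densities $e^{-U}$ with $\nabla^2U\succeq I$. It is preserved by products and, up to a change of constant, by bounded perturbations of $U$ (Bakry et al., 2014).

Let $L\ge0$ be the self-adjoint operator associated with the form $\|\nabla g\|^2$, and put $\|g\|_{H^s}=\|(I+L)^{s/2}g\|$. Thus $\|g\|_{H^1}^2=\|g\|^2+\|\nabla g\|^2$. For the standard Gaussian, $\|g\|_{H^2}^2=\|g\|^2+3\|\nabla g\|^2+\|\nabla^2g\|^2$.

**Definition 1** *Let $K$ be a continuous positive semidefinite kernel with $\kappa^2=\int K(x,x)\,d\rho_X<\infty$. For $R>0$, $B\ge1$ and $s>1$, set*
$$\mathcal F=\{f\in\mathcal H_K:\ \|f\|_K\le R,\ \|f\|_{H^s}\le B\}.$$
*The effective dimension $N(\delta)$ is the least positive integer $N$ such that every $f\in\mathcal F$ is within distance $\delta$ of one fixed subspace of $L^2$ of dimension at most $N$.*

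We regard $B$ and $s$ as fixed, which keeps $\mathrm{Tr}\,\Gamma$ bounded. The dimension $n$, the marginal, the kernel and the radius $R$ are arbitrary.

**Remark 2** *If the labels had mean $f_\phi(x)$, the classical quadratic estimator would apply. They have mean $\sigma(f_\phi(x))$, and the class $\sigma(\mathcal F)$ can have a much larger effective dimension than $\mathcal F$. Replacing $\sigma$ by a polynomial does not solve the problem either. Already for the cube of a Gaussian variable the moment problem is indeterminate (Berg, 1988), and polynomials in that variable are not dense among its square integrable functions.*

Our approach is to simulate logistic regression on the whole population by unbiased random functions. These functions may be very far from their means in $L^2$, but their covariance operators are small in Hilbert–Schmidt norm. Inequality (2) allows them to be multiplied without losing this property.

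Let $P_D$ be the spectral projection of $L$ on $[0,D]$, and let $W_D$ be its range. For the standard Gaussian, $W_D$ consists of the polynomials of degree at most $D$. By the theorem of Gross (1975), (2) implies
$$\|e^{-tL}g\|_p\le\|g\|,\qquad p=1+e^{2t}. \tag{3}$$
Applying this to $e^{tL}g$ gives
$$\|g\|_p\le(p-1)^{D/2}\|g\|,\qquad g\in W_D,\ p\ge2. \tag{4}$$
We also use
$$\|g-P_Dg\|\le D^{-1/2}\|\nabla g\|,\qquad \mathrm{Var}_{\rho_X}(g)\le\|\nabla g\|^2. \tag{5}$$
The first inequality follows from the spectral theorem. The second is the Poincaré inequality implied by (2).

### 1.3 Overview

Section 2 constructs the estimator. Section 3 states the square-root law. Section 4 treats polynomial kernels with an unknown Gaussian marginal, where the whole matrix is recovered at the optimal sample size. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Weak Estimates and Their Computation

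The mean squared error of an unbiased random function is the trace of its covariance operator. We use a smaller quantity.

**Definition 3** *The weak variance of a square integrable random element $\hat g$ of a Hilbert space is $\nu(\hat g)=\|\mathrm{Cov}(\hat g)\|_{HS}$.*

For a random function, $\nu(\hat g)$ is the norm of the kernel $\mathrm{Cov}(\hat g(x),\hat g(u))$ in $L^2(\rho_X\times\rho_X)$.

Let $V\subset L^2$ have dimension at most $N$, orthonormal basis $(e_a)$ and orthogonal projection $P_V$. Put $\theta=P_V\sigma(f_\phi)$, so that $\|\theta\|\le1$. From a block of $m'$ samples, form
$$\hat\theta=\frac1{m'}\sum_{i=1}^{m'}y_i\sum_ae_a(x_i)\,e_a. \tag{6}$$
By (1), $\mathbb E\hat\theta=\theta$. Since $y_i^2=1$, we have $\mathrm{Cov}(\hat\theta)\preceq P_V/m'$. Hence
$$\mathbb E\|\hat\theta-\theta\|^2\le N/m',\qquad \nu(\hat\theta)\le\sqrt N/m'. \tag{7}$$

**Proposition 4** *Let $\hat g,\hat g'$ be independent copies with mean $g$ and weak variance $\nu$. For a bounded operator $M$, the variable $\langle\hat g,M\hat g'\rangle$ has mean $\langle g,Mg\rangle$ and variance at most $\|M\|_{op}^2(\nu^2+2\nu\|g\|^2)$.*

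**Proof** With $S=\mathrm{Cov}(\hat g)$, the variance equals
$$\mathrm{Tr}(SMSM^*)+\langle Mg,SMg\rangle+\langle M^*g,SM^*g\rangle .$$
Apply the Cauchy–Schwarz inequality and $\|S\|_{op}\le\nu$. ■

We therefore need to pass from $\theta$ to $f_\phi$ by operations that keep the weak variance small.

**Definition 5** *A circuit is a finite rooted tree. Each leaf holds either the input, an element of $L^2$, or the constant function $1$. Each inner node applies a bounded linear operator, a sum of two terms, or a truncated product $(g,h)\mapsto(P_Dg)(P_Dh)$. The size of the circuit is the maximum of the number of nodes, the norms of its operators and its levels $D$.*

A circuit defines a map $\mathcal C:L^2\to L^2$. A composition of circuits is a circuit whose size is at most the product of the sizes.

**Proposition 6** *Assume (2). Let $\hat\theta$ have mean $\theta$, with $\|\theta\|\le1$ and $\nu(\hat\theta)\le1$. Evaluate a circuit $\mathcal C$ with an independent copy of $\hat\theta$ at each input leaf. The output has mean $\mathcal C(\theta)$ and weak variance at most $C\nu(\hat\theta)$, where $C$ depends only on the size of $\mathcal C$.*

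**Proof** We use induction on the tree, and bound the norms of the means at the same time. A linear operator $M$ multiplies the weak variance by at most $\|M\|_{op}^2$. The two children of a binary node are independent, so covariances add at a sum.

For a product, let $\hat g,\hat h\in W_D$ be independent, with means $g,h$ and covariance kernels $S_g,S_h$. By (4), $\|\hat g\hat h\|\le3^D\|\hat g\|\|\hat h\|$. So the product is square integrable and has mean $gh$, with $\|gh\|\le3^D\|g\|\|h\|$. Its covariance kernel is
$$S_g(x,u)S_h(x,u)+S_g(x,u)h(x)h(u)+g(x)g(u)S_h(x,u).$$
For any kernel $F\in W_D\otimes W_D$, (4) and Minkowski's integral inequality give
$$\|F\|_{L^4(\rho_X\times\rho_X)}\le3^{D/2}\big\|\,\|F\|_{L^2_u}\big\|_{L^4_x}\le3^{D/2}\big\|\,\|F\|_{L^4_x}\big\|_{L^2_u}\le3^D\|F\|_{L^2(\rho_X\times\rho_X)}.$$
Each of the three terms is a product of two such kernels. Hölder's inequality yields
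$$\nu(\hat g\hat h)\le9^D\big(\nu(\hat g)\nu(\hat h)+\nu(\hat g)\|h\|^2+\|g\|^2\nu(\hat h)\big),$$
which completes the induction. ■

The dimension of $W_D$ does not enter this bound. A circuit may therefore pass through spaces much larger than $V$. We use this to approximate a nonlinearity by a polynomial in a compressed multiplication operator, which avoids the moment problem of Remark 2.

**Proposition 7** *Assume (2). Let $\psi:\mathbb R\to\mathbb R$ be bounded and continuous, and let $D,r,\zeta>0$. There is a circuit $\mathcal C_\psi$, of size depending only on $\psi,D,r,\zeta$, such that*
$$\|\mathcal C_\psi(g)-\psi(g)\|\le\zeta\qquad\text{for all }g\in W_D\text{ with }\|g\|\le r.$$
*Its linear operators are scalars and projections $P_{D'}$.*

To invert the link, take $0<\lambda\le1/2$ and consider the map on $V$ given by
$$\Phi_\theta(g)=(1-\lambda)g-P_V\sigma(g)+\theta.$$
This is a gradient step for Tikhonov regularized logistic regression. The function $(1-\lambda)t-\sigma(t)$ has slope in $[0,1-\lambda]$, so $\Phi_\theta$ is a contraction with ratio $1-\lambda$. Its fixed point $g_\theta$ satisfies
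$$\|g_\theta\|\le\|\theta\|/\lambda,\qquad\|g_\theta-g_{\theta'}\|\le\|\theta-\theta'\|/\lambda. \tag{8}$$

**Proposition 8** *Assume (2). For every $\varepsilon_1>0$ there are $\lambda\in(0,1/2]$ and $\delta>0$, depending only on $\varepsilon_1$ and $B$, with the following property. If $\|f_\phi\|_{H^1}\le B$ and $\|f_\phi-P_Vf_\phi\|\le2\delta$, then $\|g_\theta-f_\phi\|\le\varepsilon_1$.*

Propositions 7 and 8 are proved in Appendix A.

### 2.1 The Estimation Algorithm

The parameters $\lambda,\delta,D,D_0,t_*$ and the accuracies of the circuits are fixed in Section A.3. They depend only on $s$, $B$ and the target accuracy.

**Algorithm 1:** Algorithm for computing $\hat\Gamma$ and $\widehat{\mathrm{err}}$

1. Choose a subspace $V_0$ that attains $N(\delta)$, and set $V=P_DV_0$.
2. Define the circuit $\mathcal G(\theta)=P_{D_0}g_{t_*}$ by
$$g_0=0,\qquad g_{t+1}=(1-\lambda)g_t-P_V\mathcal C_\sigma(g_t)+\theta. \tag{9}$$
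3. Take two copies of $\mathcal G$ and one copy of $\mathcal C_\psi\circ\mathcal G$, where $\psi(t)=1/(1+e^{|t|})$. Split the sample into equal blocks, one for each input leaf. Place the estimate (6) from each block at its leaf.
4. Call the three outputs $\hat f,\hat f',\hat h$. Return
$$\hat\Gamma=\int\nabla\hat f\,(\nabla\hat f')^T\,d\rho_X,\qquad\widehat{\mathrm{err}}=\int\hat h\,d\rho_X.$$

Several ingredients have precedents. Unbiased estimation of a polynomial approximation is the method of Lepski et al. (1999). Iterations like (9) reconstruct halfspaces from their Chow parameters (De et al., 2014). For Gaussian inputs and polynomial spaces, circuits expand into tensor networks of the kind studied by Kunisky et al. (2024).

## 3. Error Analysis

We first state the result in terms of the RKHS norm. The usual sample size for learning a ball of radius $R$ is of order $\kappa^2R^2$.

**Theorem 9** *Assume that $\rho_X$ is known and satisfies (2). For every $0<\varepsilon<1$ there is a constant $C$, depending only on $s,B,\varepsilon$, such that the following holds. If $m\ge C(1+\kappa R)$, then for every $f_\phi\in\mathcal F$ the output of Algorithm 1 satisfies*
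$$\sup_{\|A\|_{op}\le1}\mathbb E\big|\mathrm{Tr}\big(A(\hat\Gamma-\Gamma)\big)\big|\le\varepsilon,\qquad\mathbb E|\widehat{\mathrm{err}}-\mathrm{err}^*|\le\varepsilon. \tag{10}$$

This follows from a bound in terms of the effective dimension, which is proved in Appendix A.

**Theorem 10** *Assume that $\rho_X$ is known and satisfies (2). For every $0<\varepsilon<1$ there are $\delta,C>0$, depending only on $s,B,\varepsilon$, such that the following hold uniformly over $f_\phi\in\mathcal F$, with $N=N(\delta)$.*

(i) *If $m\ge C\sqrt N$, then (10) holds.*

(ii) *If $0<\eta<1$ and $m\ge C\sqrt N\log(2n/\eta)$, then an entrywise median of independent runs estimates all entries of $\Gamma$ within $\varepsilon$, with confidence $1-\eta$.*

(iii) *If $m\ge C\sqrt{nN}$, then $\mathbb E\|\hat\Gamma-\Gamma\|_F\le\varepsilon$.*

(iv) *If $m\ge CN$, then there is an estimator $\tilde f$ with $\mathbb E\|\tilde f-f_\phi\|_{H^1}\le\varepsilon$.*

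**Proof of Theorem 9.** The eigenvalues of the integral operator of $K$ sum to $\kappa^2$. The eigenfunctions with eigenvalue above $\delta^2/R^2$ span a space within distance $\delta$ of every $f$ with $\|f\|_K\le R$. Hence $N(\delta)\le1+\kappa^2R^2/\delta^2$, and Theorem 10(i) applies. ■

Parts (i) and (iv) are sharp for every kernel. To state this, let $\mathrm{err}(h)$ be the misclassification error of a classifier $h$. Define four minimax risks, with infima over estimators and suprema over $f_\phi\in\mathcal F$:
$$\mathcal M_{\rm cov}=\inf\sup\sup_{\|A\|_{op}\le1}\mathbb E\big|\mathrm{Tr}\big(A(\hat\Gamma-\Gamma)\big)\big|,\qquad\mathcal M_{\rm Bayes}=\inf\sup\mathbb E|\widehat{\mathrm{err}}-\mathrm{err}^*|,$$
$$\mathcal M_{\rm grad}=\inf\sup\mathbb E\|\vec f_{\mathbf z}-\nabla f_\phi\|,\qquad\mathcal M_{\rm class}=\inf\sup\big(\mathbb E\,\mathrm{err}(h_{\mathbf z})-\mathrm{err}^*\big).$$

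**Theorem 11 (Square-root law)** *Fix $s>1$ and $B$, and let $m\to\infty$. Let $n$, $K$, $R$ and the known marginal $\rho_X$ depend on $m$ in any way, subject to (2). Then*
$$\mathcal M_{\rm grad}\to0\iff\mathcal M_{\rm class}\to0\iff\frac m{N(\delta)}\to\infty\ \text{ for every }\delta>0,$$
$$\mathcal M_{\rm cov}\to0\iff\mathcal M_{\rm Bayes}\to0\iff\frac m{\sqrt{N(\delta)}}\to\infty\ \text{ for every }\delta>0.$$

**Remark 12** *For an example, take standard Gaussian inputs and $R$ large. Let $\mathcal H_K$ consist of the functions $x^1g(x^2,\dots,x^n)$, where $g$ is a polynomial of degree at most $k$. For small $\delta$, $N(\delta)$ is of order $n^k$. Here $\Gamma_{11}=\|f_\phi\|^2$, so the lower bound of Lemma 15 applies to this single entry. Estimating the salience of $x^1$ thus takes order $n^{k/2}$ labels. By the same lemma, there is a prior with Bayes error bounded away from $1/2$ under which every classifier trained on $o(n^k)$ labels has average error at least $1/2-o(1)$.*

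Inequality (2) would not be needed if the labels had mean $f_\phi(x)$, since $\hat\theta$ could then be used directly in Proposition 4. In classification it cannot simply be dropped.

**Proposition 13** *Let $s=2$, $B=3$ and $\gamma<1$. There is a sequence of known marginals on $\mathbb R^2$, not required to satisfy (2), and of classes $\mathcal F$ with $N(\delta)\le N\to\infty$ for all $\delta$, such that $\Gamma_{22}$ cannot be estimated consistently from $m\le N^\gamma$ labels.*

Theorem 11 and Proposition 13 are proved in Appendix B.

## 4. Polynomial Kernels with an Unknown Gaussian Marginal

For polynomial kernels of degree at least two and Gaussian inputs, we remove both the knowledge of $\rho_X$ and the factor $\sqrt n$ in Theorem 10(iii). No sparsity, rank or condition number assumption is made.

**Theorem 14** *Fix $k\ge2$ and $B\ge1$. Let $\rho_X=\mathbf{No}(\mu,\Sigma)$ be Gaussian, with unknown mean $\mu$ and unknown nonsingular covariance $\Sigma$. Let $f_\phi$ be a polynomial of degree at most $k$ with $\|f_\phi\|\le B$.*

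(i) *For every $0<\varepsilon<1$ there are a constant $C=C(k,B,\varepsilon)$ and estimators such that, if $m\ge Cn^{k/2}$, then with confidence $1-\varepsilon$*
$$\|\Sigma^{1/2}(\hat\Gamma-\Gamma)\Sigma^{1/2}\|_F\le\varepsilon,\qquad|\widehat{\mathrm{err}}-\mathrm{err}^*|\le\varepsilon.$$
*For fixed $k,B,\varepsilon$, they run in time polynomial in $n$ and $m$.*

(ii) *For every $A_0>0$ there is $c=c(k,B,A_0)>0$ such that the following holds if $n\ge4$ and $m\le A_0n^{k/2}$. Every estimator has $\|\hat\Gamma-\Gamma\|_{op}\ge c$ with probability at least $2/5$ for some such $f_\phi$, even when $\rho_X$ is known to be standard Gaussian.*

In standardized coordinates this class has effective dimension $\binom{n+k}k$ for small $\delta$. By Theorem 11, learning its gradient or a near optimal classifier requires order $n^k$ samples. For quadratic log-odds, the whole covariation matrix therefore costs order $n$ samples, while the gradient costs at least order $n^2$. The proof is in Appendix C.

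## 5. Discussion

Under the assumptions of Theorem 11, learning the gradient as an intermediate step squares the number of labels needed for covariation. We list what the results leave open.

1. **Dependence on the accuracy.** The constants are obtained by unrolling (9) and are far too large for practical use. The theorems locate the threshold for consistency. They do not give the optimal rate above it.

2. **Unknown marginals.** Beyond Theorem 14 we assume that $\rho_X$ is known. Such knowledge matters already in linear regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). We have not determined how many unlabeled samples can replace it.

3. **The whole matrix.** For general kernels, our Frobenius bound needs order $\sqrt{nN}$ labels. We do not know for which kernels, other than those of Theorem 14, the factor $\sqrt n$ can be removed.

4. **Computation.** Algorithm 1 uses spectral projections of $L$. For general marginals we bound only the number of labels, not the running time.

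## Appendix A. Proof of Theorem 10

We approximate the link in Section A.1 and invert it in Section A.2. The two steps are combined in Section A.3. In the appendices we write $f=f_\phi$.

### A.1 Approximating the Link by a Circuit

**Proof of Proposition 7.** Multiply $\psi$ by a compactly supported cutoff with values in $[0,1]$ that equals one on $[-T,T]$. This changes $\psi(g)$ by at most $\|\psi\|_\infty r/T$ in $L^2$.

The functions $(t-z)^{-1}$ with $z\notin\mathbb R$ span a dense subspace of $C_0(\mathbb R)$, because a finite measure is determined by its Stieltjes transform. It therefore suffices to treat $\psi(t)=\mathrm{Re}\,[c(t-z)^{-1}]$ for fixed complex $c$ and $z$. Below, $C$ depends only on $z,D,r$.

Put $u=(g-z)^{-1}$. Then $|u|\le C$ and $\|\nabla u\|\le C$, since $\|\nabla g\|\le\sqrt D\,r$. For $\tau>0$ and $D'\ge D$, set
$$u_\tau=e^{-\tau L}u,\qquad w=P_{D'}u_\tau.$$
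The spectral theorem gives $\|u-u_\tau\|\le C\sqrt\tau$. The Markov property gives $|u-u_\tau|\le C$. Hence $\|u-u_\tau\|_4\le C\tau^{1/4}$. With $p=1+e^\tau>2$, (3) gives
$$\|u_\tau-w\|_p\le\|e^{-\tau L/2}(I-P_{D'})u\|\le Ce^{-\tau D'/2}.$$
Let $1/p+1/q=1/2$. By Hölder's inequality and (4),
$$\|(g-z)(u-w)\|\le C\tau^{1/4}+C(q-1)^{D/2}e^{-\tau D'/2}=:\zeta'.$$
We can make $\zeta'$ arbitrarily small by choosing first $\tau$ and then $D'$.

Define the operator $Hh=P_{D'}(gh)$ on $W_{D'}$. It is self-adjoint, and $\|H\|_{op}\le3^{D'}r$ by (4). Since $(g-z)u=1\in W_{D'}$,
$$(H-z)w=1-P_{D'}\big[(g-z)(u-w)\big].$$
Thus $\|(H-z)^{-1}1-w\|\le\zeta'/|\mathrm{Im}\,z|$. Also $\|u-w\|\le\zeta'/|\mathrm{Im}\,z|$. Multiplying by $c$ and taking real parts gives
$$\|\psi(H)1-\psi(g)\|\le2|c|\zeta'/|\mathrm{Im}\,z|.$$
Choose $\zeta'$ so that this is at most $\zeta/2$. Then choose a real polynomial $Q$ within $\zeta/2$ of $\psi$ on $[-3^{D'}r,3^{D'}r]$. We obtain $\|Q(H)1-\psi(g)\|\le\zeta$.

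Finally, $g\mapsto Q(H)1$ is computed by a circuit of the stated form, because
$$H^{j+1}1=P_{D'}\big[(P_{D'}g)(P_{D'}H^j1)\big].\qquad■$$

### A.2 Inverting the Link

If $\|g\|_{H^1}\le B$, then (4), (5) and Chebyshev's inequality give, for all $D,T>0$,
$$\|g1_{|g|>T}\|\le BD^{-1/2}+3^{D/2}B\sqrt{B/T}. \tag{11}$$
The left side therefore tends to zero as $T\to\infty$, at a rate depending only on $B$.

**Proof of Proposition 8.** Put $g=g_\theta$ and $e=g-f$. The fixed point equation says that $\sigma(g)-\sigma(f)+\lambda g$ is orthogonal to $V$. Pair it with $g-P_Vf=e+(f-P_Vf)$. Since $g$ is orthogonal to $f-P_Vf$,
$$\int\big[(\sigma(f+e)-\sigma(f))e+\lambda fe\big]d\rho_X+\lambda\|e\|^2=-\langle\sigma(g)-\sigma(f),f-P_Vf\rangle\le\delta\|e\|.$$

Let $a,T>0$, and take $\lambda\le1/2$ with $\lambda T\le a\sigma'(T+a)$. The first term of the integrand is nonnegative everywhere. Where $|f|\le T$ and $|e|\ge a$, it is at least $a\sigma'(T+a)|e|\ge\lambda|fe|$. The integrand is therefore bounded below by
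$$-\lambda a|f|-\lambda|fe|1_{|f|>T}.$$
It follows that $\|e\|^2\le aB+\big(\|f1_{|f|>T}\|+\delta/\lambda\big)\|e\|$, and so
$$\|e\|\le\sqrt{aB}+\|f1_{|f|>T}\|+\delta/\lambda.$$
Choose $a$, then $T$ by (11), then $\lambda$, and then $\delta$, so that each term is at most $\varepsilon_1/3$. ■

### A.3 Proof of Theorem 10

Put $\varepsilon_0=\varepsilon/(8(2B+1))$, and make the following choices.

- Take $D_0\ge1$ with $B(1+D_0)^{-(s-1)/2}\le\varepsilon_0/2$, and set $\varepsilon_1=\varepsilon_0/(4\sqrt{1+D_0})$.
- Take $\lambda,\delta$ from Proposition 8, and set $D=B^2/\delta^2$.
- Take $\mathcal C_\sigma$ from Proposition 7 with level $D$, radius $3/\lambda$ and accuracy $\lambda\varepsilon_1/2$.
- Take $\mathcal C_\psi$ with level $D_0$, radius $B+1$ and accuracy $\varepsilon_0$.
- Take $t_*$ with $(1-\lambda)^{t_*}\le\lambda\varepsilon_1/2$.

**Bias.** By (5), $\|f-P_Df\|\le\delta$. Hence $f$ is within $2\delta$ of $V=P_DV_0\subset W_D$, and Proposition 8 gives $\|g_\theta-f\|\le\varepsilon_1$.

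Run (9) with the exact input $\theta$. If $g_t\in V$ and $\|g_t\|\le3/\lambda$, then $\|\mathcal C_\sigma(g_t)\|\le2$. It follows that $g_{t+1}\in V$ and $\|g_{t+1}\|\le3/\lambda$. So Proposition 7 applies at every step, and
$$\|g_{t+1}-g_\theta\|\le(1-\lambda)\|g_t-g_\theta\|+\lambda\varepsilon_1/2.$$
With (8), this gives $\|g_{t_*}-g_\theta\|\le\varepsilon_1$. The function $\bar f=\mathcal G(\theta)$ therefore satisfies
$$\|\bar f-f\|_{H^1}\le2\varepsilon_1\sqrt{1+D_0}+\|f-P_{D_0}f\|_{H^1}\le\varepsilon_0. \tag{12}$$

By Proposition 6 and independence, $\mathbb E\hat\Gamma=\int\nabla\bar f\,\nabla\bar f^Td\rho_X$. This is within $\varepsilon_0(2B+1)=\varepsilon/8$ of $\Gamma$ in trace norm. Since $\psi$ is $1$-Lipschitz, the bias of $\widehat{\mathrm{err}}$ is at most $2\varepsilon_0\le\varepsilon/8$.

**Variance.** The sizes of the circuits, and hence the number of blocks, depend only on $s,B,\varepsilon$. By (7) and Proposition 6, once $m\ge C\sqrt N$ the three outputs have weak variance at most $\nu=C'\sqrt N/m$.

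For (i), the bilinear form $(g,h)\mapsto\int\nabla h^TA\nabla g\,d\rho_X$ has norm at most $D_0\|A\|_{op}$ on $W_{D_0}$. For $\|A\|_{op}\le1$, Proposition 4 gives
$$\mathrm{Var}\,\mathrm{Tr}(A\hat\Gamma)\le D_0^2\big(\nu^2+2\nu(B+1)^2\big).$$
Also $\mathrm{Var}(\widehat{\mathrm{err}})\le\nu$. For large $C$, both expectations in (10) are at most $\varepsilon/4$.

For (ii), one run misses a given entry by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $q$ runs does so with probability at most $e^{-q/8}$. Take a union bound over the $n^2$ entries.

For (iii), let $G_j=\partial_jP_{D_0}$, and put $\Lambda(S)=\sum_jG_jSG_j^*$. With $S=\mathrm{Cov}(\hat f)$, independence gives
$$\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|_F^2=\|\Lambda(S)+\Lambda(\bar f\otimes\bar f)\|_{HS}^2-\|\Lambda(\bar f\otimes\bar f)\|_{HS}^2.$$
Here $\|\Lambda(\bar f\otimes\bar f)\|_{HS}\le(B+1)^2$. The operators $G_jSG_j^*$ are the $n$ diagonal blocks of $GSG^*$, where $G=\nabla P_{D_0}$ has squared norm at most $D_0$. Hence $\|\Lambda(S)\|_{HS}\le\sqrt n\,D_0\nu$. This is small when $m\ge C\sqrt{nN}$.

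For (iv), compute $\hat\theta$ from the whole sample and set $\tilde f=P_{D_0}g_{\hat\theta}$. By (7), (8) and the argument for (12),
$$\mathbb E\|\tilde f-f\|_{H^1}\le\varepsilon_0+\lambda^{-1}\sqrt{(1+D_0)N/m}.\qquad■$$

## Appendix B. Proofs of Theorem 11 and Proposition 13

We use the standard mixture method (Ingster and Suslina, 2003). Let $f$ be drawn from a prior, and let $f'$ be an independent copy. One observation has likelihood ratio $1+y\sigma(f(x))$ relative to $f=0$. The $\chi^2$ divergence of the mixture law of $\mathbf z$ from its law under $f=0$ therefore satisfies
$$1+\chi^2=\mathbb E\big(1+\langle\sigma(f),\sigma(f')\rangle\big)^m\le\mathbb E\,e^{m\langle\sigma(f),\sigma(f')\rangle}. \tag{13}$$
If $\chi^2\le0.04$, the total variation distance is at most $0.1$. Every test then errs with probability at least $0.45$ under one of the two hypotheses.

We also use concentration on the sphere (Bakry et al., 2014). If $F$ is odd and $\ell$-Lipschitz on the unit sphere of $\mathbb R^d$, $d\ge2$, then under the uniform measure
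$$\mathbb Ee^{tF}\le\exp\frac{t^2\ell^2}{2(d-1)}. \tag{14}$$

### B.1 Lower Bounds for Every Kernel

**Lemma 15** *Assume (2). Let $N=N(\delta)\ge3$ and $0<a\le\delta/2$. There are $c_1=c_1(B,\delta)>0$ and a prior on $\mathcal F$ under which $\|f\|=a$, $\mathrm{Tr}\,\Gamma\ge a^2$ and $\mathrm{err}^*\le\frac12-c_1a$. Moreover:*

(i) *If $m^2a^4\le N-2$, then $\chi^2\le0.04$. Hence $\mathcal M_{\rm cov}\ge a^2/5$ and $\mathcal M_{\rm Bayes}\ge c_1a/5$.*

(ii) *Every classifier has average error at least $\frac12-a^2\sqrt{m/(N-2)}$. Both $\mathcal M_{\rm class}$ and $\mathcal M_{\rm grad}/2$ are at least $c_1a-a^2\sqrt{m/(N-2)}$.*

**Proof** The set $\mathcal E=\{f:\|f\|_K^2/R^2+\|f\|_{H^s}^2/B^2\le1\}$ is a compact ellipsoid in $L^2$, and $\mathcal E\subset\mathcal F\subset\sqrt2\,\mathcal E$. Its semi-axes longer than $\delta/2$ span a space within $\delta$ of every element of $\mathcal F$. So there are at least $N$ of them. Hence $\mathcal F$ contains the ball of radius $\delta/2$ in an $(N-1)$-dimensional space $E$ of functions with mean zero.

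Let $f$ be uniform on the sphere of radius $a$ in $E$. By (5), $\mathrm{Tr}\,\Gamma\ge a^2$. The function $h=f/a$ has $\|h\|=1$ and $\|h\|_{H^1}\le2B/\delta$. By (11), there is $T=T(B,\delta)$ with $\int_{|h|\le T}h^2d\rho_X\ge1/2$. Therefore
$$\tfrac12-\mathrm{err}^*=\tfrac12\int|\sigma(ah)|\,d\rho_X\ge\frac{a\,\sigma'(\delta T)}{4T}=:c_1a.$$

For (i), fix $f'$. The map $h\mapsto\langle\sigma(ah),\sigma(f')\rangle$ is odd and $a^2/4$-Lipschitz. By (13) and (14), $1+\chi^2\le e^{1/32}<1.04$. At $f=0$ we have $\mathrm{Tr}\,\Gamma=0$ and $\mathrm{err}^*=1/2$. Thresholding an estimator halfway across the gap gives a test, and the two risk bounds follow.

For (ii), a classifier $b$ has $\mathrm{err}(b)=\frac12-\frac12\langle\sigma(f),b\rangle$. For fixed $b$, (14) shows that $\langle\sigma(f),b\rangle$ is centered and sub-Gaussian with variance proxy $v=a^2/(4(N-2))$. The mutual information satisfies
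$$I(f;\mathbf z)\le m\,\mathbb E\|\sigma(f)\|^2\le ma^2/4.$$
The Donsker–Varadhan inequality, as used by Xu and Raginsky (2017), gives
$$\mathbb E\langle\sigma(f),h_{\mathbf z}\rangle\le\sqrt{2vI(f;\mathbf z)}\le a^2\sqrt{m/(N-2)}.$$
This proves the claims about classifiers.

Given a gradient estimate $\vec f_{\mathbf z}$, project it orthogonally on $\nabla E$ to obtain $\nabla\tilde f$ with $\tilde f\in E$. By (5), $\|\tilde f-f\|\le\|\vec f_{\mathbf z}-\nabla f\|$. For any $\tilde f$,
$$\mathrm{err}(\mathrm{sgn}\,\tilde f)-\mathrm{err}^*=\int_{\mathrm{sgn}\tilde f\ne\mathrm{sgn}f}|\sigma(f)|\,d\rho_X\le\tfrac12\|\tilde f-f\|. \tag{15}$$
The bound on $\mathcal M_{\rm grad}$ follows. ■

**Proof of Theorem 11.** The growth conditions are sufficient by Theorem 10(i), Theorem 10(iv) and (15).

Suppose that $m\le A_0\sqrt{N(\delta)}$ along a subsequence, for some fixed $A_0$ and $\delta$. Then $N(\delta)\to\infty$ along it. Lemma 15(i), with $a=\min\{\delta/2,(2A_0^2)^{-1/4}\}$, keeps $\mathcal M_{\rm cov}$ and $\mathcal M_{\rm Bayes}$ away from zero.

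Suppose instead that $m\le A_0N(\delta)$ along a subsequence. The lower bound in Lemma 15(ii) is eventually at least $c_1a-a^2\sqrt{2A_0}$. This is positive for a small fixed $a$. ■

### B.2 Failure without the Logarithmic Sobolev Inequality

**Proof of Proposition 13.** Fix $N$. We use a separation parameter $\ell$, and $o(1)$ refers to $\ell\to\infty$. The two coordinates are independent.

Let $x^1$ be an equal mixture of unit Gaussians centered at $\ell,2\ell,\dots,N\ell$. Put $\chi_c(x^1)=\chi(x^1/\ell-c)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals one on $[-1/4,1/4]$, and is supported in $(-1/2,1/2)$.

For $x^2$, start from an equal mixture of unit Gaussians at $\pm\ell$. Its generator has discrete spectrum. Let $h$ be a normalized odd eigenfunction with the least eigenvalue among odd functions. Testing with the identity clipped to $[-1,1]$ shows that this eigenvalue is $o(1)$. On each half line the density is within a factor two of a Gaussian density, so the Poincaré constant there is at most two. After a choice of sign, $\|h-\mathrm{sgn}\|=o(1)$. Now rescale $x^2$ so that the eigenvalue equals one.

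Let $K=\sum_c(\chi_ch)\otimes(\chi_ch)$ and $R=\sqrt N$. For $\alpha\in[-1,1]^N$, put $f=\sum_c\alpha_c\chi_ch$. The derivatives of $\chi_c$ are supported where the marginal has exponentially small mass, so $\|(I+L)f\|\le2+o(1)$. Thus $f\in\mathcal F$ for large $\ell$. Uniformly in $\alpha$,
$$\Gamma_{22}=\frac1N\sum_c\alpha_c^2+o(1),\qquad\|f-f^\circ\|=o(1).$$
Here $f^\circ(x)=\alpha_{c(x)}\mathrm{sgn}(x^2)$, and $c(x)$ indexes the nearest center. Take $\ell$ so large that these errors are at most $N^{-2}$. Replacing $f$ by $f^\circ$ then changes the law of the sample by at most $1/N$ in total variation.

Choose an integer $q$ with $q/(q+1)>\gamma$. On $[-1,1]$ the function $t^2$ is not a polynomial in $\sigma(t)$, since by analyticity it would otherwise be bounded on $\mathbb R$. By the Hahn–Banach theorem, there are two probability measures on $[-1,1]$ that give equal integrals to $\sigma,\dots,\sigma^q$ and different integrals to $t^2$.

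Draw the $\alpha_c$ independently from one of these measures or from the other. Under $f^\circ$, the two mixture laws of $\mathbf z$ agree on the event that no center receives more than $q$ points. The complement has probability at most $(2m)^{q+1}/N^q$, which tends to zero. On the other hand, $\Gamma_{22}$ concentrates at two different values as $N\to\infty$. So no estimator is consistent. ■

## Appendix C. Proof of Theorem 14

We first adapt Algorithm 1 to an unknown Gaussian marginal. We then find a subspace of bounded dimension that carries most of $\Gamma$ in Frobenius norm.

Write $x=\mu+\Sigma^{1/2}\tilde x$. In this appendix, the spaces $W_D$ and the directional derivatives $\partial_u$ refer to the standard Gaussian vector $\tilde x$. Let $\mathrm{He}_j$ be the Hermite tensors, defined by
$$e^{t\cdot\tilde x-|t|^2/2}=\sum_j\langle t^{\otimes j},\mathrm{He}_j(\tilde x)\rangle/j!.$$
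A polynomial has an expansion $g=\sum_j\langle T_j,\mathrm{He}_j\rangle/\sqrt{j!}$ with symmetric tensors $T_j$. It satisfies
$$\|g\|^2=\sum_j\|T_j\|_F^2,\qquad\langle\partial_ug,\partial_vg\rangle=\sum_jj\,\langle T_j(u,\cdot),T_j(v,\cdot)\rangle. \tag{16}$$
The algorithm stores the tensors $T_j^\Sigma=(\Sigma^{1/2})^{\otimes j}T_j$. The analysis is carried out on the $T_j$.

### C.1 Evaluating Circuits with an Unknown Marginal

**Lemma 16** *In the setting of Theorem 14, assume $\|\Sigma\|_{op}\le2$. Let $a,b$ be given unit vectors, and let $\varepsilon>0$. If $m\ge C(k,B,\varepsilon)n^{k/2}$, then $a^T\Sigma\Gamma\Sigma b$ and $\mathrm{err}^*$ can be estimated with mean absolute error at most $\varepsilon$, without knowing $\mu$ or $\Sigma$.*

**Proof** We have $\|f\|_{H^2}\le(1+k)B$. Use the circuits of Section A.3 with $V=W_k$ and $D=D_0=k$. Since $f\in V$, there is no truncation error, and the bias can be made as small as we wish. The linear nodes are scalars and projections $P_{D'}$, which act directly on the stored tensors. The integral of a polynomial is its tensor $T_0$. It remains to implement the input leaves and the products.

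*Inputs.* Let $\omega=e^{2\pi\mathrm i/3}$. From a labeled point $(x,y)$ and two further inputs $x',x''$, form
$$x+\omega x'+\omega^2x''=\Sigma^{1/2}\xi,\qquad\xi=\tilde x+\omega\tilde x'+\omega^2\tilde x''.$$
Since $\omega^2+\omega^4=-1$, we have $\mathbb E[e^{t\cdot\xi}\mid\tilde x]=e^{t\cdot\tilde x-|t|^2/2}$. Hence $\mathbb E[\xi^{\otimes j}\mid\tilde x]=\mathrm{He}_j(\tilde x)$. An average over $m'$ such triples,
$$\hat T_j=\frac1{m'\sqrt{j!}}\sum_{i=1}^{m'}y_i\,\mathrm{Re}\,\xi_i^{\otimes j}, \tag{17}$$
is therefore unbiased for the $j$-th tensor of $\theta=P_k\sigma(f)$, for $j\le k$. Its stored form is computable from the data.

The vector $\xi$ is a circular complex Gaussian with $\mathbb E\xi\xi^*=3I$. So $\mathbb E|\langle Q,\xi^{\otimes j}\rangle|^2\le3^jj!\|Q\|_F^2$ for every tensor $Q$. This gives $\nu(\hat T_j)\le3^jn^{j/2}/m'$.

*Products.* The Hermite product formula (Nualart, 2006, Proposition 1.1.3) is
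$$\langle T,\mathrm{He}_j\rangle\langle T',\mathrm{He}_l\rangle=\sum_rr!\binom jr\binom lr\langle T\otimes_rT',\mathrm{He}_{j+l-2r}\rangle,$$
where $\otimes_r$ contracts $r$ pairs of indices and the result may be symmetrized. On stored tensors, each contracted pair needs a factor $\Sigma^{-1}$.

Replace each such factor by $(q-n-1)W^{-1}$. Here $W$ is the centered scatter matrix of a fresh block of $q+1$ inputs, with $q\ge2n+6$. On the $T_j$, this inserts a matrix $I+\Delta$ with $\mathbb E\Delta=0$, so all outputs remain unbiased. The second moments of the inverse Wishart law (von Rosen, 1988) give
$$\mathbb E\langle\Delta,Q\rangle^2\le\frac{2(\mathrm{Tr}\,Q)^2+2(q-n-1)\|Q\|_F^2}{(q-n)(q-n-3)}\le\frac8q\|Q\|_F^2. \tag{18}$$

Three rules now control the weak variance.

First, let $Z$ be a random tensor independent of $\Delta$, flattened to a matrix with $n$ rows. By (18),
$$\mathrm{Cov}(\Delta Z)\preceq\frac8q\,I_n\otimes\mathbb E[Z^TZ].$$
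The matrix $\mathbb E[Z^TZ]$ is the sum of the $n$ diagonal blocks of the second moment operator of $Z$. Its Frobenius norm is thus at most $\sqrt n\,(\nu(Z)+\|\mathbb EZ\|_F^2)$. Since $Z$ and $\Delta Z$ are uncorrelated,
$$\nu\big((I+\Delta)Z\big)\le\nu(Z)+\frac{8n}q\big(\nu(Z)+\|\mathbb EZ\|_F^2\big).$$

Second, let $Z,Z'$ be independent. The second moment tensor of $Z\otimes_rZ'$ is a contraction of their two second moment tensors. The Frobenius norm is submultiplicative under such a contraction, so
$$\nu(Z\otimes_rZ')\le\nu(Z)\nu(Z')+\nu(Z)\|\mathbb EZ'\|_F^2+\|\mathbb EZ\|_F^2\,\nu(Z').$$

Third, symmetrization does not increase $\nu$. Also $\nu(\sum_{i\le d}Z_i)\le d\sum_{i\le d}\nu(Z_i)$, with no independence needed.

The number of operations is bounded, so $m'$ and $q$ can be fixed fractions of $m$. Since $n\le n^{k/2}$, induction shows that every output tensor has weak variance at most $Cn^{k/2}/m$.

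Finally, $a^T\Sigma\Gamma\Sigma b=\langle\partial_uf,\partial_vf\rangle$ with $u=\Sigma^{1/2}a$ and $v=\Sigma^{1/2}b$. Contracting a stored tensor with $a$ contracts $T_j$ with $u$, and $|u|,|v|\le\sqrt2$. So (16) can be estimated from two independent outputs by the same rules. The weak variance of a scalar is its variance, which completes the proof. ■

### C.2 Locating the Leading Eigenvectors

From now on, $T_j$ is the $j$-th tensor of $\theta$, flattened to an $n\times n^{j-1}$ matrix. Put
$$M=\sum_{j=1}^kT_j^\Sigma(T_j^\Sigma)^T.$$
This is the unfolding method of Montanari and Richard (2014). Damian et al. (2025) apply it to Hermite tensors.

**Lemma 17** *If $\|\Sigma-I\|_{op}\le1/2$, then $\mathrm{Tr}\,M\le2^k$ and $\Sigma\Gamma\Sigma\preceq C(k,B)M$.*

**Proof** The trace bound follows from $\|\theta\|\le1$.

Let $u=\Sigma^{1/2}a$ and $h=\partial_uf$. The Gaussian adjoint of $\partial_u$ raises the degree by one, so $\partial_u^*h\in W_k$. Therefore
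$$\langle\partial_u\theta,h\rangle=\langle\sigma(f),\partial_u^*h\rangle=\int\sigma'(f)h^2\,d\rho_X.$$
For $T=2\cdot3^kB$, (4) gives
$$\int_{|f|>T}h^2d\rho_X\le\|h\|_4^2\,B/T\le\|h\|^2/2.$$
Hence $\frac12\sigma'(T)\|h\|^2\le\|\partial_u\theta\|\|h\|$. By (16),
$$a^T\Sigma\Gamma\Sigma a=\|h\|^2\le C\|\partial_u\theta\|^2\le Ck2^k\,a^TMa.\qquad■$$

Let $\hat T_j,\hat T_j'$ be the estimates (17) from two independent groups of $m'$ triples. Let $\hat M$ be the symmetric part of $\sum_j\hat T_j^\Sigma(\hat T_j'^\Sigma)^T$.

**Lemma 18** *Let $\|\Sigma\|_{op}\le2$ and $0<\eta<1$. There is $C=C(k,\eta)$ such that, if $m'\ge Cn^{k/2}$, then with confidence $1-\eta$*
$$\|\hat M-M\|_{op}\le C\big(\sqrt{n/m'}+n^{k/2}/m'\big).$$

**Proof** We write $O_P$ for a bound that holds with any prescribed confidence, with a constant depending only on $k$ and that confidence.

*Step 1.* We claim that for a fixed $n\times n^{j-1}$ matrix $Q$,
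$$\|(\hat T_j-T_j)Q^T\|_{op}=O_P\big(\|Q\|_{op}\sqrt{n/m'}\big). \tag{19}$$
Take $\|Q\|_{op}=1$. Let $w\in\mathbb R^{4n}$ consist of the real and imaginary parts of $y\xi$ and $Q\xi^{\otimes(j-1)}$. Then $\sqrt{j!}\,\hat T_jQ^T$ is the difference of two blocks of the sample second moment matrix of $w$. It suffices to show that this matrix is within $O_P(\sqrt{n/m'})$ of its mean.

If $k=2$, the one-dimensional marginals of $w$ are uniformly sub-Gaussian. The claim then follows from Bernstein's inequality and a net of the sphere (Vershynin, 2018, Chapter 4).

If $k\ge3$, these marginals have bounded twelfth moments by (4). We use the following case of the theorem of Tikhomirov (2018). Let $v_1,\dots,v_{m'}$ be independent copies of a centered isotropic vector in $\mathbb R^d$, with $m'\ge2d$. Suppose its one-dimensional marginals have twelfth moments at most $b$. Then, with probability at least $1-1/d$,
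$$\Big\|\frac1{m'}\sum_iv_iv_i^T-I\Big\|_{op}\le C(b)\Big(\frac{\max_i|v_i|^2}{m'}+\sqrt{\frac d{m'}}\Big).$$

Pad $w$ with zeros to a dimension $d\le Cn$ that gives the required confidence. Scale it by a constant so that $S=\mathbb Eww^T\preceq I$, and multiply it by an independent random sign. Let $\gamma$ be an independent standard Gaussian vector. Apply the theorem to $\gamma$ and to the two vectors $w\pm(I-S)^{1/2}\gamma$. Averaging the last two sample matrices cancels the cross terms, which isolates the sample matrix of $w$. In each application,
$$\max_i|v_i|^2/m'=O_P(n\,m'^{-5/6})=O_P\big(\sqrt{n/m'}\big),$$
because $m'\ge n^{3/2}$. This proves (19).

*Step 2.* We claim that
$$\|\hat T_j\|_{op}^2=O_P(1+n^{j-1}/m'). \tag{20}$$
For $j\le2$ this follows from (19). For $j\ge3$, put $Z_i=y_i\xi_i(\xi_i^{\otimes(j-1)})^T$. Then
$$j!\,\|\hat T_j\|_{op}^2\le\Big\|m'^{-2}\sum_{i,i'}Z_iZ_{i'}^*\Big\|_{op}.$$
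The terms with $i=i'$ contribute at most
$$\frac{\max_i|\xi_i|^{2(j-1)}}{m'}\Big\|\frac1{m'}\sum_i\xi_i\xi_i^*\Big\|_{op}=O_P\Big(\frac{(n+\log m')^{j-1}}{m'}\Big)=O_P\Big(1+\frac{n^{j-1}}{m'}\Big).$$
For the other terms, Gaussian moment bounds give
$$\|\mathbb EZ_1\|_F\le C,\qquad\mathbb E\|Z_1(\mathbb EZ_2)^*\|_F^2\le Cn,\qquad\mathbb E\|Z_1Z_2^*\|_F^2\le Cn^{j+1}.$$
By Hoeffding's decomposition, their normalized sum has Frobenius norm
$$O_P\big(1+\sqrt{n/m'}+n^{(j+1)/2}/m'\big).$$
Since $(j+1)/2\le j-1$, (20) follows.

*Step 3.* With $G=\Sigma^{\otimes(j-1)}$, the error in the $j$-th term of $\hat M$ before symmetrization is
$$\Sigma^{1/2}\big[(\hat T_j-T_j)G\hat T_j'^T+T_jG(\hat T_j'-T_j)^T\big]\Sigma^{1/2}.$$
Apply (19) conditionally with $Q=\hat T_j'G$, and again with $Q=T_jG$. By (20), the result is $O_P(\sqrt{n/m'}+n^{j/2}/m')$. Sum over $j$. ■

### C.3 Proof of Theorem 14

**Part (i).** Let $\tau\le1/2$ be a small constant depending on $k,B,\varepsilon$. Split the sample into three parts. When $m\ge Cn^{k/2}$ with $C$ large, each of the following stages succeeds with confidence $1-\varepsilon/3$.

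First, whiten the inputs by the sample covariance of the first part. The loss is invariant under linear changes of variables, so we may now assume $\|\Sigma-I\|_{op}\le\tau$. Put $\Gamma'=\Sigma\Gamma\Sigma$. By (16), $\mathrm{Tr}(\Sigma\Gamma)\le kB^2$. Hence $\mathrm{Tr}\,\Gamma'\le2kB^2$ and $\|\Gamma'-\Gamma\|_F\le C(k,B)\tau$.

Second, use Lemma 18 to obtain $\|\hat M-M\|_{op}\le\tau$. Let $\Pi$ be the projection on the eigenvectors of $\hat M$ with eigenvalue above $2\tau$. By Lemma 17, the rank of $\Pi$ is at most $2^k/\tau$. Every unit vector $a$ in its kernel has $a^TMa\le3\tau$, and so $a^T\Gamma'a\le C(k,B)\tau$. Consequently
$$\|\Gamma'-\Pi\Gamma'\Pi\|_F^2\le2\|\Gamma'(I-\Pi)\|_F^2\le2\,\mathrm{Tr}(\Gamma')\,\|\Gamma'^{1/2}(I-\Pi)\|_{op}^2\le C(k,B)\tau.$$

Third, in an orthonormal basis of the range of $\Pi$, the matrix $\Pi\Gamma'\Pi$ has a bounded number of entries. By Lemma 16 and Markov's inequality, the last part of the sample gives an estimate $\hat\Gamma$ of it with Frobenius error at most $\tau$. It also gives an estimate of $\mathrm{err}^*$ with error at most $\tau$.

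The total loss is at most $C(k,B)\sqrt\tau$, which is at most $\varepsilon$ for small $\tau$. All tensors used have bounded order, so the running time is polynomial.

**Part (ii).** Split $x=(x_I,x_J)$, where $x_I$ has $n_1=\lfloor n/2\rfloor$ coordinates. For $0<a\le B$, take
$$f(x)=a\,(v\cdot x_I)\,g(x_J).$$
Here $v$ is uniform on $\{\pm n_1^{-1/2}\}^{n_1}$, and $g$ is uniform on the unit sphere of the polynomials of degree at most $k-1$ in $x_J$. The dimension $d$ of that space satisfies $n_1(d-1)\ge c_kn^k$. We have $\|f\|=a$ and $\|\Gamma\|_{op}\ge a^2$.

Let $(v',g')$ be an independent copy, and put $r=v\cdot v'$. Let $U,U'$ be standard Gaussians with correlation $r$. Then
$$\langle\sigma(f),\sigma(f')\rangle=\int\Psi(g,g')\,d\rho_X,\qquad\Psi(\alpha,\alpha')=\mathbb E\,\sigma(a\alpha U)\sigma(a\alpha'U').$$
Now $\partial_\alpha\Psi=\mathbb E[aU\sigma'(a\alpha U)\,\sigma(a\alpha'U')]$. Both factors are odd functions, so their Hermite expansions have no constant term. This gives $|\partial_\alpha\Psi|\le a|r|/2$.

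The inner product is thus an odd, $a|r|/2$-Lipschitz function of $g$. The variable $r$ is sub-Gaussian with variance proxy $1/n_1$. By (13) and (14),
$$1+\chi^2\le\mathbb E\exp\frac{m^2a^2r^2}{8(d-1)}\le\Big(1-\frac{m^2a^2}{4n_1(d-1)}\Big)^{-1/2}$$
whenever the last bracket is positive. If $m\le A_0n^{k/2}$, we can choose $a=a(k,B,A_0)$ so that $\chi^2\le0.04$. Since $\Gamma=0$ at $f=0$, every estimator has operator norm error at least $a^2/2$ with probability at least $0.45$ for some $f$. ■
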